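# Every greedy basis of a Banach space is (1+ε)-greedy in an equivalent norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konyagin and Temlyakov showed that the greedy bases of a Banach space are exactly the unconditional democratic ones. We prove that, for every $\varepsilon>0$, each such basis has greedy constant at most $1+\varepsilon$ in some equivalent norm. The best general bound known before was $2+\varepsilon$, and our result solves a problem of Dilworth, Kutzarova, Odell, Schlumprecht and Zsák. We also find the cost of the renorming. Among bases with unconditional constant at most $K$ and democracy constant at most $D$, where $K\ge1$ and $D\ge2$, the worst-case distortion for small $\varepsilon$ is of exact order $KD\,\varepsilon^{-1}\log(1/\varepsilon)$. For the Haar basis of dyadic $H_1$ the exact order is $(\varepsilon^{-1}\log(1/\varepsilon))^{1/2}$.

## 1. Introduction

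Throughout, $X$ is a real or complex Banach space and $\Psi=\{\psi_k\}_{k=1}^\infty$ is a Schauder basis of $X$ with $\|\psi_k\|=1$. The coefficients of $f\in X$ are denoted by $c_k(f)$. For a finite set $\Lambda$ we write
$$S_\Lambda f:=\sum_{k\in\Lambda}c_k(f)\psi_k,\qquad \psi_\Lambda:=\sum_{k\in\Lambda}\psi_k .$$
A finite set $Q$ is a *greedy set* of $f$ if $|c_k(f)|\ge|c_l(f)|$ whenever $k\in Q$ and $l\notin Q$. After $m$ steps the greedy algorithm returns $S_Qf$, where $Q$ is a greedy set with $\#Q=m$. We keep the basis and the algorithm fixed, and vary the norm in which the error is measured.

**Definition 1.** Let $N$ be an equivalent norm on $X$. The *greedy constant* $G(N)$ is the least $G\in[1,\infty]$ such that
$$N(f-S_Qf)\le G\,N(f-g) \tag{1.1}$$
for all $f\in X$, all greedy sets $Q$ of $f$, and all linear combinations $g$ of $\#Q$ elements of $\Psi$. The basis is *greedy* if $G(\|\cdot\|)<\infty$.

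**Definition 2.** Put $M_\theta f:=\sum_k\theta_kc_k(f)\psi_k$. The basis is *unconditional* with constant $K$ if $\|M_\theta\|\le K$ whenever all $|\theta_k|\le1$. A norm for which this holds with $K=1$ is a *lattice norm*. The basis is *democratic* with constant $D$ if $\|\psi_P\|\le D\|\psi_Q\|$ whenever $\#P=\#Q$. Its *fundamental function* is $\varphi(m):=\sup_{\#\Lambda=m}\|\psi_\Lambda\|$.

Our starting point is the main result of Konyagin and Temlyakov [KT].

**Theorem A.** *The greedy bases are precisely the bases that are both unconditional and democratic.*

How small can the constant in (1.1) be made under these two hypotheses? The equalities $K=D=1$ give only $G\le2$, and this bound cannot be lowered [DOSZ]. Albiac and Wojtaszczyk [AW] characterized the bases with $G=1$ and asked about improving $G$ by renorming; see [AAT, Section 3] for a survey. The value $1$ is not always attainable. It is excluded for the Haar basis of dyadic $H_1$ and for the unit vector basis of Tsirelson's space [DOSZ]. The best general result so far is due to Dilworth, Kutzarova, Odell, Schlumprecht and Zsák [DKOSZ].

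**Theorem B.** *If $\Psi$ is unconditional and democratic, then for each $\varepsilon>0$ there is an equivalent lattice norm $N$ with $G(N)\le2+\varepsilon$.*

The same authors reached $1+\varepsilon$ in two special cases. The first is that of *bidemocratic* bases [DKKT], for which the product of the fundamental functions of $\Psi$ and of its dual system is $O(m)$. The second is a class that includes the two examples just mentioned. They asked whether $1+\varepsilon$ is always possible [DKOSZ, Problem C]. Recently Albiac, Ansorena, Berasategui and Berná [AABB] obtained $G(N)=1$ for unconditional bidemocratic bases with a sufficiently regular fundamental function. This covers the Haar basis of $L_p$, $1<p<\infty$.

We answer Problem C affirmatively. Set
$$\omega(\varepsilon):=\frac1\varepsilon\log_2\frac1\varepsilon .$$

**Theorem 1.** *A basis is unconditional and democratic if and only if for every $\varepsilon>0$ there is an equivalent norm $N$ with $G(N)\le1+\varepsilon$.*

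*More precisely, let $\Psi$ be unconditional with constant $K$ and democratic with constant $D$, and let $0<\varepsilon\le1/2$. Then there is a lattice norm $N$ such that $G(N)\le1+\varepsilon$, $N(\psi_k)=1$ for all $k$, and*
$$\|f\|\le N(f)\le 64\,KD\,\omega(\varepsilon)\,\|f\|,\qquad f\in X. \tag{1.2}$$

The estimate (1.2) has the right order in all three parameters at once. Let $d(\Psi,\varepsilon)$ be the infimum of the numbers $d$ for which there is a norm $N$ with $\|\cdot\|\le N\le d\|\cdot\|$ and $G(N)\le1+\varepsilon$. Here $N$ need not be a lattice norm, and we do not require $N(\psi_k)=1$.

**Theorem 2.** *For any $K\ge1$ and $D\ge2$ there is a Banach space with a basis $\Psi$, unconditional with constant $K$ and democratic with constant $D$, such that*
$$d(\Psi,\varepsilon)\ge2^{-15}KD\,\omega(\varepsilon),\qquad 0<\varepsilon\le1/32 .$$

Theorem 1 is proved in Section 2, together with a better bound for spaces satisfying a lower $q$-estimate. Section 3 contains the examples that give Theorem 2 and the sharpness of that better bound. In Section 4 we find the order of $d(\Psi,\varepsilon)$ for the Haar basis of dyadic $H_1$ and consider subspaces of $L_1$.

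## 2. Proof of Theorem 1

Suppose first that $\|\cdot\|$ is a lattice norm and that $\Psi$ is democratic with constant $D$. Fix $1<q\le\infty$ such that
$$\big(\|f\|^q+\|g\|^q\big)^{1/q}\le\|f+g\|\quad\text{for disjointly supported } f,g. \tag{2.1}$$
Supports are taken with respect to $\Psi$. For $q=\infty$ the left side means the maximum, and (2.1) holds for every lattice norm. Only that case is needed for Theorem 1. Let $1/p+1/q=1$.

The function $\varphi$ is nondecreasing. So is $m/\varphi(m)$, because
$$\psi_\Lambda=\frac1{m-1}\sum_{k\in\Lambda}\psi_{\Lambda\setminus\{k\}}\qquad\text{if }\#\Lambda=m\ge2 .$$

By a *weight* we mean a finitely supported sequence $a=(a_k)$ of nonnegative numbers. We write $\chi_\Lambda$ for the indicator sequence of $\Lambda$ and put
$$\langle a,f\rangle:=\sum_ka_k|c_k(f)|,\qquad \|a\|_*:=\sup_{\|f\|\le1}\langle a,f\rangle .$$
The Hahn–Banach theorem and the lattice property give
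$$\|f\|=\sup\{\langle a,f\rangle:\ \|a\|_*\le1\}. \tag{2.2}$$
By (2.1) and Hölder's inequality, disjointly supported weights satisfy
$$\|a+b\|_*^p\le\|a\|_*^p+\|b\|_*^p . \tag{2.3}$$

We need to know that every finite set has a large subset whose indicator has small dual norm. The existence of such subsets, and their use in renorming, come from [DKOSZ, Section 4]. We prove a version with the required dependence on the proportion, using the extremal argument behind Lozanovskii's factorization theorem [L].

**Lemma 2.1.** *Let $\#B=n\ge1$ and let $r$ be a positive integer. There is a set $B'\subset B$ such that*
$$\#B'\ge(1-2^{-r})n,\qquad \|\chi_{B'}\|_*\le2D\,r^{1/p}\frac n{\varphi(n)} .$$

*Proof.* Consider the vectors $u=\sum_{k\in B}u_k\psi_k$ with $u_k\ge0$ and $\|u\|\le1$. Choose one that maximizes $\prod_{k\in B}u_k$. All its coordinates $u_k$ are positive. If $x$ is any other such vector, then the right derivative of $\sum_{k\in B}\log((1-s)u_k+sx_k)$ at $s=0$ is nonpositive. This says that $\sum_{k\in B}x_k/u_k\le n$. Hence the weight $w:=(1/u_k)_{k\in B}$ satisfies $\|w\|_*\le n$.

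Let $l=\lceil n/2\rceil$ and let $\tau$ be the $l$-th largest of the numbers $u_k$. By democracy,
$$1\ge\|u\|\ge\frac{\tau\varphi(l)}D\ge\frac{\tau\varphi(n)}{2D}.$$
The set $B_1:=\{k\in B:u_k\le\tau\}$ has at least $n/2$ elements, and $\chi_{B_1}\le\tau w$. Therefore $\|\chi_{B_1}\|_*\le2Dn/\varphi(n)$.

Apply the same argument to $B\setminus B_1$, and continue for $r$ steps in all, or until nothing is left. We obtain at most $r$ disjoint sets $B_i$ that cover all but at most $2^{-r}n$ points of $B$. Since $m/\varphi(m)$ is nondecreasing, each of them satisfies $\|\chi_{B_i}\|_*\le2Dn/\varphi(n)$. By (2.3), their union has the required properties. □

We now define the new norm. For $T\ge1$, let $\mathcal A_T$ be the family of weights $a$ such that
$$\sum_{k\in E}a_k\le\varphi(\#E)\quad\text{for every finite set }E, \tag{2.4}$$
and
$$\|a\|_*\le T. \tag{2.5}$$
Put
$$N_T(f):=\sup_{a\in\mathcal A_T}\langle a,f\rangle .$$
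This is a construction of $K$-functional type, between a symmetric sequence space and $X$. Condition (2.4) survives when the mass of $a$ on a set is averaged and moved to another set of the same size. Lemma 2.1 lets us move almost all of that mass at a cost in (2.5) that does not depend on $T$.

**Lemma 2.2.** *The function $N_T$ is a lattice norm, $N_T(\psi_k)=1$ for all $k$, and $\|\cdot\|\le N_T\le T\|\cdot\|$. For every positive integer $r$,*
$$G(N_T)\le\frac{\big(1+r(2D/T)^p\big)^{1/p}}{1-2^{-r}} . \tag{2.6}$$

*Proof.* Every weight with $\|a\|_*\le1$ satisfies (2.4), and so belongs to $\mathcal A_T$. Thus (2.2) and (2.5) give $\|\cdot\|\le N_T\le T\|\cdot\|$. It is clear that $N_T$ is a lattice norm. Condition (2.4) for singletons gives $N_T(\psi_k)\le1$, and hence $N_T(\psi_k)=1$.

Let $Q$ be a greedy set of $f$, and let $g$ be supported in a set $P$ with $\#P=\#Q$. If $P=Q$, then $N_T(f-S_Qf)\le N_T(f-g)$ by the lattice property. Otherwise put
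$$A:=P\setminus Q,\qquad B:=Q\setminus P,\qquad R:=\mathbb N\setminus(P\cup Q),\qquad n:=\#A=\#B .$$
Let $t:=\max_{k\in A}|c_k(f)|$. Since $Q$ is greedy, $|c_k(f)|\ge t$ for $k\in B$.

Fix $a\in\mathcal A_T$ and let $\alpha:=n^{-1}\sum_{k\in A}a_k$. By (2.4), $\alpha\le\varphi(n)/n$. Take $B'\subset B$ from Lemma 2.1 and define
$$b:=a\chi_R+\alpha\chi_{B'} .$$

We check that $b$ satisfies (2.4). Given a finite set $E$, let $A'$ consist of $\#(E\cap B')$ indices of $A$ at which $a_k$ is largest. Then $\sum_{k\in A'}a_k\ge\alpha\,\#(E\cap B')$. The sets $A'$ and $E\cap R$ are disjoint, and their union has at most $\#E$ elements. Hence
$$\sum_{k\in E}b_k\le\sum_{k\in(E\cap R)\cup A'}a_k\le\varphi(\#E).$$
Next, (2.3) and Lemma 2.1 give
$$\|b\|_*^p\le T^p+r(2D)^p .$$
Consequently $b/\kappa\in\mathcal A_T$, where $\kappa:=(1+r(2D/T)^p)^{1/p}\ge1$.

The weight $b$ vanishes on $P$, so $\langle b,f-g\rangle=\langle b,f\rangle$. Since $R\cup A$ is the complement of $Q$, we obtain
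$$\begin{aligned}
\kappa\,N_T(f-g)\ge\langle b,f\rangle
&\ge\sum_{k\in R}a_k|c_k(f)|+(1-2^{-r})\,n\alpha t\\
&\ge(1-2^{-r})\sum_{k\in R\cup A}a_k|c_k(f)|\\
&=(1-2^{-r})\,\langle a,f-S_Qf\rangle .
\end{aligned}$$
Taking the supremum over $a\in\mathcal A_T$ proves (2.6). □

**Proposition 2.3.** *Let $\|\cdot\|$ be a lattice norm satisfying (2.1) with some $1<q\le\infty$, and let $\Psi$ be democratic with constant $D$. For $0<\varepsilon\le1/2$ there is a lattice norm $N$ such that $G(N)\le1+\varepsilon$, $N(\psi_k)=1$ for all $k$, and*
$$\|f\|\le N(f)\le16D\,\omega(\varepsilon)^{1-1/q}\|f\|,\qquad f\in X .$$

*Proof.* Take $N=N_T$ with
$$r:=\lceil\log_2(4/\varepsilon)\rceil,\qquad T:=2D(2r/\varepsilon)^{1/p}.$$
By (2.6),
$$G(N)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\le1+\varepsilon .$$
Also $r\le4\log_2(1/\varepsilon)$, so $T\le2D(8\omega(\varepsilon))^{1/p}\le16D\,\omega(\varepsilon)^{1/p}$. □

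It remains to remove the assumption that the given norm is a lattice norm. For any norm $N$ put
$$N^\circ(f):=\sup_{|\theta_k|\le1}N(M_\theta f).$$
For finitely supported $f$ we have
$$N(f)\le N^\circ(f)\le4\sup_\Lambda N(S_\Lambda f). \tag{2.7}$$
To see the second inequality, split $\theta$ into the positive and negative parts of its real and imaginary parts. On the support of $f$, each of these four sequences is a convex combination of indicators.

Now let $\Psi$ be unconditional with constant $K$ and democratic with constant $D$. Then $\|\cdot\|^\circ$ is a lattice norm, $\|\psi_k\|^\circ=1$, and $\|\cdot\|\le\|\cdot\|^\circ\le K\|\cdot\|$. Suppose that $\#P=\#Q$ and $\Lambda\subset P$. Choosing $\Lambda'\subset Q$ with $\#\Lambda'=\#\Lambda$, we get
$$\|\psi_\Lambda\|\le D\|\psi_{\Lambda'}\|\le D\|\psi_Q\|^\circ .$$
By (2.7), the basis is therefore democratic with constant $4D$ for $\|\cdot\|^\circ$. Proposition 2.3, applied to $\|\cdot\|^\circ$ with $q=\infty$, gives a norm with all the properties stated in Theorem 1.

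Conversely, if $G(N)<\infty$ for some equivalent norm $N$, then $\Psi$ is greedy in the original norm. By Theorem A it is unconditional and democratic. Theorem 1 is proved. □

## 3. Examples

### 3.1. A small greedy constant forces certain vectors to have large norm

All our lower bounds use the same test vectors. Put $h_k:=2^{-i}$ for $2^i<k\le2^{i+1}$, $i=0,1,\dots$, and
$$v_{j,n}:=\sum_{2^j<k\le2^{j+n}}h_k\psi_k .$$
Note that $h_k\le2/k$ and that the coefficients of $v_{j,n}$ add up to $n$.

**Proposition 3.1.** *For each $0<\varepsilon\le1/32$ there is an integer $L\ge\omega(\varepsilon)/64$ with the following property. Suppose that $\varphi(m)=m$ for all $m$, and let $N$ be a norm with $\|\cdot\|\le N\le d\|\cdot\|$ and $G(N)\le1+\varepsilon$. Then, for all sufficiently large $j$ and all signs $\theta_k=\pm1$,*
$$32\,d\,\|M_\theta v_{j,29L}\|\ge L . \tag{3.1}$$

*Proof.* Let $r\ge2$ be the largest integer with $2^r/r\le1/(16\varepsilon)$, and put $L:=2^r$. By maximality,
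$$\frac1\varepsilon<\frac{16\cdot2^{r+1}}{r+1}\le4^{r+1}.$$
It follows that $r+1>\frac12\log_2(1/\varepsilon)$ and $L>(r+1)/(32\varepsilon)>\omega(\varepsilon)/64$. We also record that
$$\delta:=\frac r{4L}\quad\text{satisfies}\quad4\varepsilon\le\delta\le1 . \tag{3.2}$$

We begin with two standard consequences of (1.1), which go back to [KT] and [AW]. All vectors in this proof are finitely supported.

First, let $\Lambda\subset\operatorname{supp}f$ and $E:=\operatorname{supp}f\setminus\Lambda$. Applying (1.1) to $S_\Lambda f+t\psi_E$ with large $t$ gives $N(S_\Lambda f)\le(1+\varepsilon)N(f)$. By (2.7),
$$\|f\|\le N^\circ(f)\le8d\|f\| . \tag{3.3}$$

Second, suppose that $\#A=\#B$, that $y$ is supported outside $A\cup B$, and that $|c_k(y)|\le t$ for all $k$. Then
$$N^\circ(y+t\psi_A)\le(1+\varepsilon)N^\circ(y+t\psi_B). \tag{3.4}$$
Indeed, after adding $t\psi_{A\cap B}$ to $y$ we may assume that $A$ and $B$ are disjoint. If $t'>t$ and $|\theta_k|\le1$, then $B$ is a greedy set of $M_\theta(y+t\psi_A)+t'\psi_B$. Comparison with the approximant $tM_\theta\psi_A$ gives
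$$N(M_\theta(y+t\psi_A))\le(1+\varepsilon)N(M_\theta y+t'\psi_B)\le(1+\varepsilon)N^\circ(y+t'\psi_B).$$
Letting $t'\downarrow t$ and taking the supremum over $\theta$ proves (3.4).

The fundamental function $\Phi$ of $N^\circ$ is subadditive, and $\Phi(m)\ge\varphi(m)=m$. Hence
$$\lambda:=\lim_{m\to\infty}\frac{\Phi(m)}m=\inf_m\frac{\Phi(m)}m\ge1 .$$
Fix any $j$ so large that $\Phi(2^j)\le2\lambda2^j$, and write $v:=v_{j,29L}$. We shall show that
$$N^\circ(v)\ge\lambda L/4 . \tag{3.5}$$
Since $N^\circ(v)=N^\circ(M_\theta v)$ for signs $\theta$, the inequalities (3.5) and (3.3) imply (3.1).

Assume that (3.5) fails. Let $s:=\lceil28L/r\rceil$, so that $28L\le sr\le29L$. For $0\le i\le s$ put
$$m_i:=2^{j+(s-i)r},\qquad B_i:=\{1,\dots,m_i\}.$$
Thus $m_i=Lm_{i+1}$ and $m_s=2^j$. We construct coordinate projections $y_i$ of $v$, supported outside $B_i$, such that
$$W_i:=N^\circ\Big(y_i+\frac L{m_i}\psi_{B_i}\Big)\ge\lambda\Big(\frac L2+\frac{ir}{16}\Big). \tag{3.6}$$
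Start with $y_0=0$. By (3.4), $N^\circ(\psi_{B_0})\ge\Phi(m_0)/(1+\varepsilon)\ge\lambda m_0/2$, which is (3.6) for $i=0$.

Suppose that $i<s$ and that $y_i$ has been constructed. Since $N^\circ$ is a lattice norm, there is a weight $a$ with $\langle a,\cdot\rangle\le N^\circ(\cdot)$ and
$$W_i=\langle a,y_i\rangle+L\beta,\qquad\text{where }\ \beta:=\frac1{m_i}\sum_{k\in B_i}a_k .$$
We have $\langle a,y_i\rangle\le N^\circ(v)<\lambda L/4\le W_i/2$, and so $\beta\ge W_i/(2L)$.

Let $A$ consist of $m_{i+1}$ indices of $B_i$ at which $a_k$ is largest, and let $\alpha$ be the mean of $a_k$ over $A$. Then $\alpha\ge\beta$, and $a_k\le\alpha$ on $B_i\setminus A$. Define
$$E:=B_i\setminus(B_{i+1}\cup A),\qquad y_{i+1}:=y_i+\sum_{k\in E}h_k\psi_k .$$
On $B_i\setminus B_{i+1}$ the numbers $h_k$ add up to $r$, and none of them exceeds $1/m_{i+1}$. Consequently $\sum_{k\in E}h_k\ge r-1\ge r/2$, and
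$$\sum_{k\in E}h_k(\alpha-a_k)\le\frac1{m_{i+1}}\sum_{k\in B_i\setminus A}(\alpha-a_k)=L(\alpha-\beta).$$
Combining these two estimates, we get
$$\sum_{k\in E}h_ka_k\ge\frac{\alpha r}2-L(\alpha-\beta). \tag{3.7}$$

The vector $y_{i+1}$ is supported outside $A\cup B_{i+1}$, and its coefficients are at most $1/m_{i+1}$. We may therefore use (3.4) with $t=L/m_{i+1}$. Together with (3.7), it gives
$$\begin{aligned}
(1+\varepsilon)W_{i+1}
&\ge\Big\langle a,\;y_{i+1}+\frac L{m_{i+1}}\psi_A\Big\rangle\\
&\ge\langle a,y_i\rangle+\frac{\alpha r}2-L(\alpha-\beta)+L\alpha\\
&=W_i+\frac{\alpha r}2\ \ge\ (1+\delta)W_i .
\end{aligned}$$
By (3.2), $(1+\varepsilon)(1+\delta/2)\le1+\delta$. Since $W_i\ge\lambda L/2$, we conclude that
$$W_{i+1}\ge\Big(1+\frac\delta2\Big)W_i\ge W_i+\frac{\lambda r}{16}.$$
This completes the induction.

For $i=s$, the inequality (3.6) gives $W_s\ge9\lambda L/4$. On the other hand,
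$$W_s\le N^\circ(v)+L2^{-j}\Phi(2^j)<\frac{\lambda L}4+2\lambda L=\frac{9\lambda L}4 .$$
The contradiction proves (3.5). □

### 3.2. The distortion in Theorem 1 has the best possible order

Here we prove Theorem 2. The example is a modification of Schreier's space [S].

Fix $K\ge1$ and $D\ge2$. Call a nonempty finite set $E\subset\mathbb N$ *admissible* if
$$\#E\le1+\frac{4\min E}D .$$
Nonempty subsets of admissible sets are admissible. For finitely supported sequences $z$ and $x$ put
$$\nu(z):=\sup_{E\text{ admissible}}\ \sum_{k\in E}|z_k|,\qquad x'_k:=x_{2k-1}+x_{2k},\qquad x''_k:=|x_{2k-1}|+|x_{2k}| .$$
Let $X$ be the completion of the finitely supported sequences in the norm
$$\|x\|:=\max\{\nu(x'),\ K^{-1}\nu(x'')\},$$
and let $\Psi$ be the system of unit vectors. We have $\|\psi_k\|=1$ and $K^{-1}\nu(x'')\le\|x\|\le\nu(x'')$. Hence $\Psi$ is an unconditional basis with constant $K$.

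Let $\#\Lambda=m\ge1$. Then $\|\psi_\Lambda\|\le m$, with equality if $\min\Lambda$ is large. Thus $\varphi(m)=m$. The last $\lceil m/D\rceil$ elements $k$ of $\Lambda$ all exceed $m-m/D\ge m/2$. The corresponding numbers $\lceil k/2\rceil$ form a set $E$ with $\min E>m/4$ and $\#E<1+m/D$. This set is admissible, so $\|\psi_\Lambda\|\ge m/D$. Therefore $\Psi$ is democratic with constant $D$.

Now take $\theta_k=(-1)^k$ and $x=M_\theta v_{j,n}$ with $j\ge1$. Then $x'=0$. The sequence $x''$ is supported on the indices $k>2^{j-1}$ and satisfies $x''_k\le2/k$. For an admissible subset $E$ of its support,
$$\sum_{k\in E}x''_k\le\frac2{\min E}\Big(1+\frac{4\min E}D\Big)\le2^{2-j}+\frac8D .$$
Hence $\|x\|\le9/(KD)$ for all large $j$ and all $n$. Proposition 3.1 now yields
$$d(\Psi,\varepsilon)\ge\frac{KDL}{288}\ge2^{-15}KD\,\omega(\varepsilon),\qquad0<\varepsilon\le1/32 .$$
Theorem 2 is proved. □

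### 3.3. The exponent in Proposition 2.3 cannot be lowered

Let $1<q<\infty$. We use a variant of Baernstein's space [B], with the norm
$$\|x\|:=\sup\Big(\sum_i\Big(\sum_{k\in E_i}|x_k|\Big)^q\Big)^{1/q}.$$
The supremum is over finite families of pairwise disjoint sets with $\#E_i\le\min E_i$. This is a lattice norm in which the unit vectors are normalized. It satisfies (2.1), because the sets $E_i$ can always be taken inside the support of the vector.

If $\#\Lambda=m$, then the last $\lceil m/2\rceil$ elements of $\Lambda$ form an allowed set. Hence $m/2\le\|\psi_\Lambda\|\le m$, with equality on the right when $\min\Lambda\ge m$. So the basis is democratic with constant $2$, and $\varphi(m)=m$.

The coefficients of $v_{j,n}$ add up to at most $2$ on each allowed set, and to $n$ in total. Thus $\|v_{j,n}\|^q\le2^{q-1}n$. Propositions 3.1 and 2.3 give
$$c\,\omega(\varepsilon)^{1-1/q}\le d(\Psi,\varepsilon)\le32\,\omega(\varepsilon)^{1-1/q},\qquad0<\varepsilon\le1/32,$$
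with an absolute constant $c>0$.

## 4. Applications to function spaces

### 4.1. The Haar basis of the dyadic Hardy space

Let $\mathcal H=\{\psi_k\}$ be the Haar system on $[0,1)$, normalized in $L_1$. Thus $\psi_1=1$. For $2^i<k\le2^{i+1}$, the function $|\psi_k|$ equals $2^i$ on one dyadic interval of length $2^{-i}$ and vanishes elsewhere. The dyadic Hardy space $H_1$ carries the norm
$$\|f\|:=\int_0^1\Big(\sum_k|c_k(f)\psi_k(x)|^2\Big)^{1/2}dx .$$
It is known that $\mathcal H$ is a greedy basis of $H_1$ [W]. Its greedy constant can be brought arbitrarily close to $1$ by renorming [DKOSZ], but cannot be made equal to $1$ [DOSZ]. We determine the order of the distortion required.

**Proposition 4.1.** *There is an absolute constant $c>0$ such that the Haar basis of dyadic $H_1$ satisfies*
$$c\sqrt{\omega(\varepsilon)}\le d(\mathcal H,\varepsilon)\le32\sqrt{\omega(\varepsilon)},\qquad0<\varepsilon\le1/32 .$$

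*Proof.* The norm of $H_1$ is a lattice norm with $\|\psi_k\|=1$. By Minkowski's inequality for $\mathbb R^2$-valued functions, it satisfies (2.1) with $q=2$.

At each point $x$, the nonzero values $|\psi_k(x)|$ are $1,1,2,4,\dots$. Hence, for a nonempty finite set $\Lambda$,
$$\frac12\sum_{k\in\Lambda}|\psi_k(x)|\le\max_{k\in\Lambda}|\psi_k(x)|\le\Big(\sum_{k\in\Lambda}|\psi_k(x)|^2\Big)^{1/2}\le\sum_{k\in\Lambda}|\psi_k(x)| .$$
Integration gives $\#\Lambda/2\le\|\psi_\Lambda\|\le\#\Lambda$. So $\mathcal H$ is democratic with constant $2$, and Proposition 2.3 gives the upper bound.

Haar functions on disjoint intervals show that $\varphi(m)=m$. The square function of $v_{j,n}$ is identically $\sqrt n$, so $\|v_{j,n}\|=\sqrt n$. By Proposition 3.1,
$$d(\mathcal H,\varepsilon)\ge\frac L{32\sqrt{29L}}\ge\frac{\sqrt{\omega(\varepsilon)}}{256\sqrt{29}} .\qquad\square$$

### 4.2. Spaces of finite cotype and subspaces of $L_1$

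**Proposition 4.2.** *Let $\Psi$ be a greedy basis of a Banach space $X$ of cotype $q$, $2\le q<\infty$. Then*
$$d(\Psi,\varepsilon)\le C(X,\Psi,q)\,\omega(\varepsilon)^{1-1/q},\qquad0<\varepsilon\le1/2 .$$

*Proof.* By Theorem A, the basis is unconditional and democratic. Put
$$|||f|||:=\sup\Big(\sum_i\big(\|S_{\Lambda_i}f\|^\circ\big)^q\Big)^{1/q},$$
where the supremum is over finite families of pairwise disjoint finite sets. Clearly $|||f|||\ge\|f\|$. All the sums $\sum_i\pm S_{\Lambda_i}f$ have norm at most $K\|f\|$, so the cotype inequality bounds $|||f|||$ by a constant multiple of $\|f\|$.

Thus $|||\cdot|||$ is an equivalent lattice norm. It satisfies (2.1) by construction, and the basis is normalized and democratic in it. Proposition 2.3 completes the proof. □

Since $L_1$ has cotype $2$, every greedy basis of a closed subspace of $L_1$ satisfies $d(\Psi,\varepsilon)=O(\sqrt{\omega(\varepsilon)})$ as $\varepsilon\to0$. By Khinchin's inequality, dyadic $H_1$ is isomorphic to a subspace of $L_1$. Proposition 4.1 therefore shows that this order is best possible for subspaces of $L_1$.
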